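\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{A Short Convergence Proof for Zeroth-Order Mirror Descent on Smooth Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Zeroth-Order Mirror Descent}
\institute{}
\maketitle

\begin{abstract}
Sadiev, Beznosikov, Dvurechensky and Gasnikov analyzed Mirror Descent for smooth stochastic saddle-point problems when only noisy function values along random directions are observed. In the $\ell_1$ geometry, their stochastic term depends on the dimension only logarithmically. We give a short, self-contained proof of their theorem. A symmetry identity replaces the fourth-moment estimates on the sphere. The systematic error of the oracle is kept out of the second moment of the step, and a single inequality then covers both cases of the theorem. The printed statement needs corrections to the normalization of the oracle and to the role of the stepsize in the strongly-convex-strongly-concave case, as we show by examples. With these corrections we recover both estimates with their original constants, for larger stepsizes and with one error term fewer.
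\end{abstract}

\section{Introduction}

In black-box adversarial training and in games given by a simulator, one has to find a saddle point from function values alone. A common approach is to estimate the gradient by a finite difference along a random direction and pass it to a first-order method. For minimization this is well understood \cite{duchi,nesterov,shamir}. In the Euclidean geometry it costs a factor of the dimension $n$, and Mirror Descent \cite{bental} in another geometry can reduce this factor.

Sadiev et al.\ \cite{sadiev} applied this approach to smooth convex-concave problems with both stochastic and adversarial noise. Their Theorem~1 shows that in the $\ell_p$ geometry the factor is $n^{2/q}$ up to a logarithm, where $1/p+1/q=1$. It is the source of the $\log n$ claim in their abstract, and it is the theorem we reprove. Their separate results on extra-gradient methods with coordinate differences are not discussed here.

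\subsection{Our contribution and related works}

The proof in \cite{sadiev} quotes two moment inequalities for a random unit vector $e$ from \cite{gdg}. These are derived in \cite{gvg} using spherical coordinates, the gamma and digamma functions, and two fourth moments. The oracle is then expanded twice, for its second moment and for its bias. The two cases of the theorem are treated separately, and the second ends with a recursion lemma quoted from \cite{stich}. Two observations remove most of this work (see Table~\ref{tab}).

First, the harder moment inequality can be replaced by an identity. For $e$ uniform on the unit sphere of $\R^m$, sign changes and permutations of the coordinates give
\[
\EE\big[\la s,e\ra^2\|e\|_q^2\big]=\EE\big[\la s,e\ra^2\big]\,\EE\big[\|e\|_q^2\big].
\]
The second moment of the estimator in the $\ell_q$-norm therefore reduces to a trace, as it does in the Euclidean case.

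Second, the prox inequality is naturally written at the \emph{new} iterate. Only the unbiased part of the estimator has to be moved to the old iterate, so only this part is squared. The rest is bounded pathwise. No separate computation of the bias is needed, and the term $\Delta^2/\tau^2$ of \cite{sadiev} disappears.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lll}
\hline
\textbf{Step} & \textbf{In \cite{sadiev} and its sources} & \textbf{Here}\\\hline
$\EE\|e\|_q^2$ & spherical integrals, digamma function & one Gaussian moment\\
$\EE[\la s,e\ra^2\|e\|_q^2]$ & two fourth moments, Cauchy--Schwarz & symmetry\\
Oracle & two expansions & one splitting\\
The two cases & two derivations & one inequality\\
Recursion & lemma from \cite{stich} & direct induction\\\hline
\end{tabular}
\medskip
\caption{Ingredients of the two proofs.}
\label{tab}
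\end{table}

Read literally, Theorem~1 of \cite{sadiev} is false, for two reasons.
\begin{itemize}
\item The factor in front of the finite differences does not match the dimension of the spheres from which the directions are drawn. We cover both natural repairs: changing the factor, and changing the sphere. When $x$ and $y$ have equal dimensions, we also prove the first estimate for the oracle exactly as printed.
\item The second estimate is claimed for a constant stepsize, yet its right-hand side tends to zero in the presence of noise. We prove a valid estimate for every admissible constant stepsize. With decreasing stepsizes we obtain the printed right-hand side, with $\gamma=1/(\mu N)$ in its last term.
\end{itemize}
Counterexamples to the literal statement are given in Appendix~\ref{app:examples}.

The tools we use are known, and our contribution is the shorter route. Invariance under signed permutations is a classical way to prove isotropy. Berahas, Cao and Scheinberg \cite[Section~4.4.6]{berahas} use it for moments of search directions, and we apply it with the weight $\|e\|_q^2$. The Gaussian representation of $e$ is also used in \cite{gvg}. Bounding a gradient error through the diameter appears in \cite{daspremont} and, for Euclidean Mirror-Prox, in \cite[Theorem~O.7]{loginov}. Keeping the stepsize constant and then decreasing it is an idea we take from Stich \cite{stich}. Lemma~\ref{lem:mon} and its four-point argument are from \cite{sadiev}; we include a condensed proof. The closest later analysis we know is \cite{sgda}, which also derives several regimes from one second-moment condition. It assumes Euclidean steps and unbiased estimators, so it does not cover the present theorem.

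\section{Problem setup and assumptions}

Let $\mathcal X\subset\R^{n_x}$ and $\mathcal Y\subset\R^{n_y}$ be convex and compact. Put $\Z=\mathcal X\times\mathcal Y$, $z=(x,y)$ and $n=n_x+n_y+1\ge3$. The problem and its operator are
\[
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\qquad
F(z)=\begin{pmatrix}F_x(z)\\F_y(z)\end{pmatrix}
=\begin{pmatrix}\nabla_xf(z)\\-\nabla_yf(z)\end{pmatrix}.
\]
The method observes $\tilde f(z,\xi)=f(z,\xi)+\delta(z)$. Writing $F(z,\xi)$ for the operator of $f(\cdot,\xi)$, we assume
\begin{gather*}
\EE f(z,\xi)=f(z),\qquad \EE F(z,\xi)=F(z),\\
\EE\|F(z,\xi)-F(z)\|_2^2\le\sigma^2,\qquad|\delta(z)|\le\Delta .
\end{gather*}

\textbf{Random direction oracle.} For each block $b\in\{x,y\}$ fix an integer $m_b$ with $n_b\le m_b\le n$. Let $e_b$ consist of $n_b$ fixed coordinates of a vector uniform on the unit Euclidean sphere of $\R^{m_b}$. The pair $e=(e_x,e_y)$ is independent of $\xi$; its two blocks may depend on each other. For $\tau>0$, three function values give
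\begin{equation}\label{oracle}
g(z,e,\tau,\xi)=\frac1\tau\begin{pmatrix}
m_x\big(\tilde f(x+\tau e_x,y,\xi)-\tilde f(z,\xi)\big)e_x\\
m_y\big(\tilde f(z,\xi)-\tilde f(x,y+\tau e_y,\xi)\big)e_y
\end{pmatrix}.
\end{equation}

In \cite{sadiev}, $e_b$ is uniform on the sphere of $\R^{n_b}$, but both factors equal $n$. The proof there uses $n\EE[e_be_b^\top]=I$, which fails for these directions. The choice $m_b=n_b$ keeps their directions and corrects the factors. The choice $m_b=n$ keeps their formula and draws the directions from the sphere of $\R^n$.

\section{Notation and Definitions}

Fix $p\in[1,2]$ and its conjugate exponent $q\in[2,\infty]$, so that $\|\cdot\|_q\le\|\cdot\|_2\le\|\cdot\|_p$. Expectation over $\xi$ alone is denoted by $\EE_\xi$. The dimension factor is
\[
K=n^{2/q}\rho_n\ge1,\qquad\rho_n=\min\{q-1,\,16\log n-8\}.
\]

\textbf{Definition 1.} Given a differentiable function $d$ on $\Z$ that is $1$-strongly convex in $\|\cdot\|_p$, the Bregman divergence and the prox-operator are
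\begin{gather*}
V_z(u)=d(u)-d(z)-\la\nabla d(z),u-z\ra\ \ge\ \tfrac12\|u-z\|_p^2,\\
\operatorname{prox}_z(s)=\arg\min_{u\in\Z}\{V_z(u)+\la s,u\ra\}.
\end{gather*}
We also write $S(z,u)=V_z(u)+V_u(z)=\la\nabla d(z)-\nabla d(u),z-u\ra$.

The assumptions are those of \cite{sadiev}, with the same numbering.

\textbf{Assumption 1.} $V_z(u)\le D_p^2$ for all $z,u\in\Z$. In particular, $\|z-u\|_p\le\sqrt2D_p$.

\textbf{Assumption 2.} $f$ is convex in $x$ and concave in $y$.

\textbf{Assumption 2(s).} For some $\mu>0$ and all $z=(x,y)$ and $(x',y')$ in $\Z$,
\begin{align*}
f(x',y)-f(z)&\ge\la F_x(z),x'-x\ra+\tfrac\mu2S(z,(x',y)),\\
f(z)-f(x,y')&\ge\la F_y(z),y'-y\ra+\tfrac\mu2S(z,(x,y')).
\end{align*}

\textbf{Assumption 3.} In the Euclidean norm, $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz with $\EE L(\xi)^2\le L_2^2$, and $L$ is a Lipschitz constant of the mean operator $F$.

\textbf{Assumption 3(f).} $\|F(z)-F(u)\|_2^2\le L\la F(z)-F(u),z-u\ra$ for all $z,u$, and the same holds for $F(\cdot,\xi)$ with $L(\xi)$, where $\EE L(\xi)^2\le L_2^2$. This implies Assumption~3.

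As is implicit in \cite{sadiev}, the noise conditions and the Lipschitz bounds hold on the $\tau$-neighborhood of $\Z$, where the queries are made. We fix a saddle point $z^*$; it satisfies $\la F(z^*),z-z^*\ra\ge0$ on $\Z$.

We need three lemmas. All proofs are in the appendix.

\begin{lemma}\label{lem:mon}
Under Assumption 2(s), $\la F(z)-F(z'),z-z'\ra\ge\frac\mu2S(z,z')$ for all $z,z'\in\Z$.
\end{lemma}

\begin{lemma}\label{lem:dir}
For each block $b$,
\[
m_b\,\EE[e_be_b^\top]=I,\qquad m_b\,\EE\|e_b\|_q^2\le K,\qquad
m_b^2\,\EE\big[\|e_b\|_q^2\,e_be_b^\top\big]\preceq KI .
\]
\end{lemma}

\begin{lemma}\label{lem:split}
Under Assumption 3, for each fixed $z\in\Z$ the oracle \eqref{oracle} splits as $g=h+r$, where $\EE h=F(z)$ and
\begin{align*}
\EE\|h\|_q^2&\le K\Big(\|F(z)\|_2^2+\frac52\sigma^2+\frac5{12}nL_2^2\tau^2\Big),&
\EE\|r\|_q&\le\sqrt{2nK}\Big(\frac{L\tau}2+\frac{2\Delta}\tau\Big).
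\end{align*}
\end{lemma}

\section{Zeroth-Order Mirror Descent}

The method is {\tt zoVIA} from \cite{sadiev}, with a stepsize that may depend on the iteration.

\begin{algorithm}[h]
\caption{{\tt zoVIA}}\label{alg}
\begin{algorithmic}
\State {\bf Input:} $z_0\in\Z$, $N\ge1$, stepsizes $\gamma_k>0$, $\tau>0$.
\For{$k=0,1,\dots,N$}
\State Draw $e_k$ and $\xi_k$ independently of each other and of the past.
\State $z_{k+1}=\operatorname{prox}_{z_k}\big(\gamma_k\,g(z_k,e_k,\tau,\xi_k)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The random and the systematic errors enter the estimates through
\[
A=K\Big(\|F(z^*)\|_2^2+\frac54\sigma^2+\frac5{24}nL_2^2\tau^2\Big),\qquad
B=\sqrt{nK}\,D_p\Big(L\tau+\frac{4\Delta}\tau\Big).
\]

\begin{theorem}\label{thm}
The iterates of Algorithm~\ref{alg} satisfy the following.
\begin{itemize}
\item Under Assumptions 1, 2, 3(f), if $\gamma_k\equiv\gamma\le\frac1{2KL}$, then
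\begin{equation}\label{thm:a}
\frac1N\sum_{k=1}^N\EE\|F(z_k)-F(z^*)\|_2^2\le\frac{2LD_p^2}{\gamma N}+2\gamma LA+2LB .
\end{equation}
\item Under Assumptions 1, 2(s), 3, if $\gamma_k\le\frac{\mu}{4KL^2}$ and $\frac1{\gamma_{k+1}}\le\frac1{\gamma_k}+\frac\mu4$ for all $k$ (constant stepsizes are allowed), then
\begin{equation}\label{thm:b}
\EE V_{z_{N+1}}(z^*)\le V_{z_0}(z^*)\exp\Big(-\frac\mu2\sum_{k=0}^N\gamma_k\Big)+\frac{4\gamma_{N+1}A}\mu+\frac{2B}\mu .
\end{equation}
\end{itemize}
\end{theorem}

The two right-hand sides in the next statement are exactly those of \cite[Theorem~1]{sadiev}.

\begin{corollary}\label{cor}
\begin{itemize}
\item Under Assumptions 1, 2, 3(f), for every constant stepsize $\gamma\le\frac1{2KL}$, and so for the range $\gamma\le\frac1{48KL}$ of \cite{sadiev},
\begin{multline}\label{cor:a}
\frac1N\sum_{k=1}^N\EE\|F(z_k)-F(z^*)\|_2^2\le\frac{2LD_p^2}{\gamma N}+48\gamma KL\big(\|F(z^*)\|_2^2+\sigma^2\big)\\
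+8\gamma nKL\Big(L_2^2\tau^2+\frac{2\Delta^2}{\tau^2}\Big)+8\sqrt{nK}\,LD_p\Big(L\tau+\frac{2\Delta}\tau\Big).
\end{multline}
\item Under Assumptions 1, 2(s), 3, let $\frac1{\gamma_k}=\frac{4KL^2}\mu+\frac\mu4\max\{0,k-\frac N6\}$. Then, with $\gamma=\frac1{\mu N}$ in the last term,
\begin{multline}\label{cor:b}
\EE V_{z_{N+1}}(z^*)\le V_{z_0}(z^*)\exp\Big(-\frac{\mu^2N}{400KL^2}\Big)+\frac{24K}{\mu^2N}\big(\|F(z^*)\|_2^2+\sigma^2\big)\\
+\frac{4nK}{\mu^2N}\Big(L_2^2\tau^2+\frac{2\Delta^2}{\tau^2}\Big)+\frac{4\sqrt{nK}\,D_p}{\gamma\mu^2N}\Big(L\tau+\frac{2\Delta}\tau\Big).
\end{multline}
\end{itemize}
Both estimates remain true with $2\Delta^2/\tau^2$ deleted.
\end{corollary}

\textbf{Remark.} If $n_x=n_y$, the oracle printed in \cite{sadiev} is $\theta$ times the oracle \eqref{oracle} with $m_b=n_b$, where $\theta=n/n_x\in(2,3]$. Applying \eqref{thm:a} with stepsize $\theta\gamma$ proves \eqref{cor:a} for the printed oracle and all $\gamma\le1/(48KL)$. For unequal dimensions this can fail (Example~1).

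\textbf{Remark.} In \cite{sadiev}, \eqref{cor:b} is stated for every constant stepsize $\gamma\le\mu/(96KL^2)$. No constant stepsize achieves it in general, even one tuned to $N$ (Example~2), and its last term cannot tend to zero for any method (Example~3). For constant stepsizes, \eqref{thm:b} takes its place.

\section{Conclusion}

The corrected theorem of Sadiev et al.\ follows from a symmetry identity, a Gaussian moment and the optimality condition of one prox step. The proof also locates the logarithm: it arises only in the bound on $\EE\|e_b\|_q^2$. Suppose the sphere is replaced by $\{\pm m^{-1/2}\}^m$, a choice used for minimization in \cite{duchi}. Then the identity \eqref{sym} below still holds and $m\|w\|_q^2=m^{2/q}$, so the same proof gives Theorem~\ref{thm} with $K=n^{2/q}$.

\appendix

\section{Proof of Lemma \ref{lem:mon}}

Let $z=(x,y)$, $z'=(x',y')$, $u=(x,y')$ and $u'=(x',y)$. Add the two inequalities of Assumption~2(s) at $z$ and the two at $z'$. The function values cancel, leaving
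\[
\la F(z)-F(z'),z-z'\ra\ge\tfrac\mu2\big(S(z,u)+S(z,u')+S(z',u)+S(z',u')\big).
\]
In the bracket, $\nabla d(z)$ is paired with $2z-u-u'=z-z'$, and likewise at the other three points. So the bracket equals $S(z,z')+S(u,u')\ge S(z,z')$. \qed

\section{Proof of Lemma \ref{lem:dir}}

Let $m=m_b$, and let $w$ be the uniform unit vector of $\R^m$ from which $e_b$ is taken. Consider the matrix $\EE[\varphi(w)ww^\top]$ for $\varphi=1$ or $\varphi=\|\cdot\|_q^2$. Its off-diagonal entries vanish by sign changes, its diagonal entries are equal by permutations, and its trace is $\EE\varphi(w)$. Hence
\begin{equation}\label{sym}
m\,\EE[\varphi(w)ww^\top]=\EE[\varphi(w)]\,I .
\end{equation}
Now $e_be_b^\top$ is a principal submatrix of $ww^\top$, and $\|e_b\|_q\le\|w\|_q$. So all three claims follow once we show $m\,\EE\|w\|_q^2\le K$.

Write a standard Gaussian vector in $\R^m$ as $G=\|G\|_2\,w$, with independent factors. For finite $s\in[2,q]$ let $M_s=\EE|G_1|^s$. Integration by parts and Jensen's inequality give $M_s=(s-1)\EE|G_1|^{s-2}\le(s-1)M_s^{1-2/s}$, that is, $M_s^{2/s}\le s-1$. By Jensen's inequality again,
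\[
m\,\EE\|w\|_q^2=\EE\|G\|_q^2\le\EE\|G\|_s^2\le(mM_s)^{2/s}\le(s-1)n^{2/s}.
\]
If $\rho_n=q-1$, take $s=q$. Otherwise $s=2\log n$ lies in $[2,q]$, and $n^{2/s}<8$ gives the bound $16\log n-8=\rho_n\le K$. \qed

\section{Proof of Lemma \ref{lem:split}}

Each block of \eqref{oracle} has the form
\[
g_b=m_b\big(\la F_b(z,\xi),e_b\ra+R_b+\delta_b\big)e_b .
\]
Here $\delta_b$ is the difference quotient of $\delta$, so $|\delta_b|\le2\Delta/\tau$. Up to sign, $\tau R_b$ is the first-order Taylor remainder of $f(\cdot,\xi)$, and $\tau\EE_\xi R_b$ is that of $f$. Since $\|e_b\|_2\le1$, Assumption~3 gives $|R_b|\le\frac12L(\xi)\tau\|e_b\|_2$ and $|\EE_\xi R_b|\le\frac12L\tau$. Define
\[
r_b=m_b(\EE_\xi R_b+\delta_b)e_b,\qquad h_b=m_bc_be_b,\qquad c_b=\la F_b(z,\xi),e_b\ra+R_b-\EE_\xi R_b .
\]
Below we use Lemma~\ref{lem:dir} together with $\|v\|_q^2\le\|v_x\|_q^2+\|v_y\|_q^2$, which holds because $q\ge2$.

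Since $\EE_\xi c_b=\la F_b(z),e_b\ra$, the first claim of Lemma~\ref{lem:dir} gives $\EE h=F(z)$. The second gives $(\EE\|r\|_q)^2\le\EE\|r\|_q^2\le2nK(L\tau/2+2\Delta/\tau)^2$.

Write $\EE_\xi c_b^2$ as squared mean plus variance, and bound the variance by $(\alpha+\beta)^2\le\frac52\alpha^2+\frac53\beta^2$. (These weights are chosen to match the constants in \eqref{cor:b}.) We get
\[
\EE_\xi c_b^2\le e_b^\top Q_be_b,\qquad
Q_b=F_b(z)F_b(z)^\top+\tfrac52\operatorname{Cov}F_b(z,\xi)+\tfrac5{12}L_2^2\tau^2I\succeq0 .
\]
The third claim of Lemma~\ref{lem:dir} gives $\EE\|h_b\|_q^2\le K\operatorname{tr}Q_b$. Adding the two traces finishes the proof. \qed

\section{Proof of Theorem \ref{thm} and Corollary \ref{cor}}

Consider one step $z_+=\operatorname{prox}_z(\gamma g)$. Its optimality condition, tested at $z^*$, is
\[
\gamma\la g,z_+-z^*\ra\le\la\nabla d(z_+)-\nabla d(z),z^*-z_+\ra=V_z(z^*)-V_{z_+}(z^*)-V_z(z_+).
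\]
Substitute $g=h+r$ and move only $h$ to the point $z$:
\begin{align*}
V_{z_+}(z^*)-V_z(z^*)+\gamma\la h,z-z^*\ra
&\le\gamma\la h,z-z_+\ra-\tfrac12\|z-z_+\|_p^2+\gamma\la r,z^*-z_+\ra\\
&\le\tfrac{\gamma^2}2\|h\|_q^2+\sqrt2\,\gamma D_p\|r\|_q .
\end{align*}
Put $v_k=\EE V_{z_k}(z^*)$ and $\phi_k=\EE\|F(z_k)-F(z^*)\|_2^2$. Apply Lemma~\ref{lem:split} conditionally on $z=z_k$, and use $\la F(z^*),z-z^*\ra\ge0$ and $\frac12\|F(z)\|_2^2\le\|F(z)-F(z^*)\|_2^2+\|F(z^*)\|_2^2$. This gives
\begin{equation}\label{main}
v_{k+1}\le v_k-\gamma_k\EE\la F(z_k)-F(z^*),z_k-z^*\ra+\gamma_k^2K\phi_k+\gamma_k^2A+\gamma_kB .
\end{equation}

\textbf{Proof of \eqref{thm:a}.} By Assumption~3(f), the expected inner product in \eqref{main} is at least $\phi_k/L$. Since $\gamma K\le1/(2L)$,
\[
\frac\gamma{2L}\phi_k\le v_k-v_{k+1}+\gamma^2A+\gamma B .
\]
Sum over $k=1,\dots,N$ and use $v_1\le D_p^2$. \qed

\textbf{Proof of \eqref{thm:b}.} We may assume that $\Z$ has more than one point. Then Lemma~\ref{lem:mon} and Assumption~3 force $\mu\le2L$, so $\mu\gamma_k\le1$. They also give
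\[
\la F(z)-F(z^*),z-z^*\ra\ge\frac\mu2V_z(z^*)+\frac\mu4\|z-z^*\|_2^2\ge\frac\mu2V_z(z^*)+\frac\mu{4L^2}\|F(z)-F(z^*)\|_2^2 .
\]
Since $\gamma_kK\le\mu/(4L^2)$, inequality \eqref{main} becomes $v_{k+1}\le(1-\mu\gamma_k/2)v_k+\gamma_k^2A+\gamma_kB$. By induction,
\[
v_k\le v_0\prod_{j<k}\Big(1-\frac{\mu\gamma_j}2\Big)+\frac{4\gamma_kA}\mu+\frac{2B}\mu .
\]
Indeed, one step leaves the last term unchanged and replaces $\gamma_k$ in the middle term by $\gamma_k(1-\mu\gamma_k/4)\le(1/\gamma_k+\mu/4)^{-1}\le\gamma_{k+1}$. Take $k=N+1$ and use $1-t\le\exp(-t)$. \qed

\textbf{Proof of Corollary \ref{cor}.} Estimate \eqref{cor:a} follows from \eqref{thm:a} term by term. For \eqref{cor:b}, at least $N/6$ of the stepsizes equal $\mu/(4KL^2)$, so the exponential in \eqref{thm:b} is at most $\exp(-\mu^2N/(48KL^2))$. Also $\gamma_{N+1}\le24/(5\mu N)$. Hence
\[
\frac{4\gamma_{N+1}A}\mu\le\frac{K\big(24\|F(z^*)\|_2^2+24\sigma^2+4nL_2^2\tau^2\big)}{\mu^2N},\qquad
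\frac{2B}\mu\le\frac{4\sqrt{nK}D_p}\mu\Big(L\tau+\frac{2\Delta}\tau\Big).
\]
The last expression is the last term of \eqref{cor:b} with $\gamma=1/(\mu N)$. \qed

\section{Why the corrections are needed}\label{app:examples}

These examples are not used in the proof. In all of them $n_x=1$, $\mathcal Y=\{0\}$, $d(z)=x^2/2$, $x_0=1$ and $\tau\le1$.

\textbf{Example 1 (normalization).} Fix $q>2$. Let $\mathcal X=[-1,1]$ and $f=x^2/2$, without noise, so that $L=L_2=1$ and $F(z^*)=0$. Since $K=o(n)$, the stepsize $\gamma=4/n$ is below $1/(48KL)$ for large $n_y$. The oracle printed in \cite{sadiev} has $g_x=n(x+\tau e_x/2)$ with $e_x=\pm1$. Thus $x_{k+1}$ is the projection of $-3x_k\mp2\tau$ onto $[-1,1]$, and $x_k=(-1)^k$. The left side of \eqref{cor:a} equals $1$, while the right side tends to $0$ as $N\to\infty$ and $\tau\to0$.

\textbf{Example 2 (constant stepsize).} Let $p=2$, $n_y=1$, $\mathcal X=[-2,2]$ and $\Delta=0$. Let $f(z,\xi)=(x^2-y^2)/2-\xi x$ with a uniform sign $\xi$, so that $\mu=L=L_2=\sigma=1$. Both \eqref{oracle} and the printed oracle have $g_x=ce_x^2(x-\xi+\tau e_x/2)$, where $1\le c\le3$ and $e_x\in[-1,1]$ is symmetric. Every admissible constant stepsize has $\gamma\le1/3$, so the projection is never active.

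Put $t=\gamma c\,\EE e_x^2$. The mean of $x_{k+1}$ over $e_x$ is $(1-t)x_k+t\xi_k$, so $\EE x_{k+1}^2\ge(1-t)^2\EE x_k^2+t^2$. By induction,
\[
\EE x_{N+1}^2\ge\max\{t/2,\ (1-t)^{2N+2}\}.
\]
For any $\gamma$ and $N$, the right side of \eqref{cor:b} is at most $C/N$ once $\tau$ is small enough, with an absolute constant $C$. So \eqref{cor:b} would force $t\le4C/N$. But then $(1-t)^{2N+2}$ stays bounded away from $0$, a contradiction for large $N$.

\textbf{Example 3 (adversarial noise).} On the same set, let $0<\Delta\le1$, $f_\pm=(x^2-y^2)/2\pm\Delta x/3$ and $\delta_\pm=\mp\Delta x/3$. The two problems return identical values, but their saddle points are $(\mp\Delta/3,0)$. For any method and any $N$, one of them has $\EE V_{z_{N+1}}(z^*)\ge\Delta^2/18$. Hence the last term of \eqref{cor:b} cannot vanish as $N\to\infty$, and the parameter $\gamma$ in it must be $O(1/N)$.

\end{document}
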